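\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}

\title{A Short Proof of Optimal Weak-to-Strong Learning\\ via the $\gamma$-VC Dimension}
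\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Da Cunha, Larsen and Zou recently showed that AdaBoost combined with bagging turns a $\gamma$-weak learner with base class $\cH$ into a classifier of error $O((\VC_{C\gamma}(\cH)+\log(1/\delta))/n)$, where $C$ is a universal constant. Their proof builds on a random sparsification argument for voting classifiers and on Larsen's analysis of bagging. We give a short, self-contained proof that needs neither. Its tools are the Sauer--Shelah lemma, H\"older's inequality and exchangeability. The proof also shows that three bootstrap samples suffice, in place of $O(\log(n/\delta))$.
\end{abstract}

\section{Introduction}

A weak learner produces hypotheses that are only slightly better than a coin flip. Schapire~\cite{Sch90} proved that such hypotheses can be combined into an arbitrarily accurate classifier, and AdaBoost~\cite{FS97} is the standard way of doing so. Larsen and Ritzert~\cite{LR22} determined how much data this takes in the worst case. With edge $\gamma$ and a base class $\cH$, error $\eps$ and confidence $1-\delta$ can be reached from $O((\gamma^{-2}\VC(\cH)+\log(1/\delta))/\eps)$ samples, and some classes need this many. For a given class, a better measure is the following parameter of Alon, Gonen, Hazan and Moran~\cite{AGHM21}.

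\begin{definition}[$\gamma$-VC dimension]
Let $\gamma\in(0,1]$ and $\cH\subseteq\{\pm1\}^{\cX}$. A finite labeled sample is \emph{$\gamma$-realizable} if every distribution $\cQ$ on it admits an $h\in\cH$ with correlation $\bbE_{(x,y)\sim\cQ}[yh(x)]\ge\gamma$. A distribution $\cD$ on $\cX\times\{\pm1\}$ is $\gamma$-realizable if its i.i.d.\ samples are. A finite subset of $\cX$ is \emph{$\gamma$-interpolated} if all of its labelings are $\gamma$-realizable, and $\VC_\gamma(\cH)$ is the supremum of the sizes of such sets.
\end{definition}

The classical PAC lower bound, applied to a $\gamma$-interpolated set, shows that weak-to-strong learning needs $\Omega((\VC_\gamma(\cH)+\log(1/\delta))/\eps)$ samples when $\VC_\gamma(\cH)\ge2$. The main theorem of da Cunha, Larsen and Zou~\cite{CLZ26} is that Larsen's algorithm \textsc{BaggedAdaBoost}~\cite{Lar23} matches this bound, up to a constant rescaling of $\gamma$. We give a simpler proof of that theorem.

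\paragraph{Bagging and AdaBoost.}
Let $\conv(\cH)$ be the set of finite convex combinations of hypotheses from $\cH$. The \emph{margin} of $f\in\conv(\cH)$ on $(x,y)$ is $yf(x)$. A \emph{$\gamma$-weak learner} $\cW$ receives any distribution on a finite sample from $\cD$ and returns an $h\in\cH$ with correlation at least $\gamma$.

Algorithm~\ref{alg:bagged} runs AdaBoost on $m$ bootstrap samples, or \emph{bags}. Each run stops when all margins are at least $c\gamma$, for a fixed constant $c\in(0,1]$. One may take $c=1/4$, and then $O(\gamma^{-2}\log n)$ rounds suffice.\footnote{By \cite[Theorem~5]{SFBL98}, if round $j$ has correlation $\gamma_j$, the fraction of training examples with margin at most $\rho$ after $\tau$ rounds is at most $\prod_{j\le\tau}\sqrt{(1-\gamma_j)^{1-\rho}(1+\gamma_j)^{1+\rho}}$. For $\rho=\gamma/4$ and $\gamma_j\ge\gamma$, the radicand is $(1-\gamma_j^2)^{1-\rho}(1+\gamma_j)^{2\rho}\le e^{-\gamma_j^2/4}$. So the fraction is below $1/n$ once $\tau>8\gamma^{-2}\ln n$.}
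If $\cW$ is randomized, the runs use independent randomness. The value $\sign(0)\in\{\pm1\}$ is arbitrary.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A sample $S$ of $n$ examples, a weak learner $\cW$, and a number of bags $m$.}
\For{$t=1,\dots,m$}{
  Form a bag $S_t$ by drawing $n$ times from $S$, uniformly and with replacement.\;
  Apply AdaBoost with $\cW$ to get $f_t\in\conv(\cH)$ with all margins on $S_t$ at least $c\gamma$.\;
}
\Return{$\hat f=\sign\left(\sum_{t}\sign(f_t)\right)$}
\caption{\textsc{BaggedAdaBoost}}\label{alg:bagged}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $C=c/3$. Let $\cD$ be $\gamma$-realizable by $\cH$, let $\cW$ be a $\gamma$-weak learner with base class $\cH$, and let $\delta\in(0,1)$. For every $m\ge3$, with probability at least $1-\delta$ over $S\sim\cD^n$ and the randomness of Algorithm~\ref{alg:bagged},
\[
\mathcal{L}_\cD(\hat f):=\bbP_{(x,y)\sim\cD}[\hat f(x)\ne y]
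\le 30000\cdot\frac{\VC_{C\gamma}(\cH)+\ln(1/\delta)}{n}.
\]
In particular, $O((\VC_{C\gamma}(\cH)+\log(1/\delta))/\eps)$ samples suffice for error $\eps$.
\end{theorem}

The theorem of~\cite{CLZ26} is the case where $m$ is a large constant times $\ln(n/\delta)$. Their analysis loses a factor $10^{33}$ between the training margin and the scale of the dimension, where ours loses a factor $3$.

\paragraph{Earlier Proofs.}
The proof in~\cite{CLZ26} has two stages. The first shows that large margins imply constant error. It imports four lemmas of~\cite{LR22} on randomly sparsified voting classifiers, which use both concentration and anti-concentration, and adds a count over the possible sets of small-margin points. The second stage invokes the analysis of bagging in~\cite{Lar23}. That analysis passes to the vote over all $n^n$ bags, groups the bags so as to imitate Hanneke's recursive subsampling~\cite{Han16}, and then runs a strengthened form of Hanneke's induction.

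Short proofs have recently been found for related statements. H{\o}gsgaard~\cite{Hog26} proved a tight margin bound for a single voting classifier, in terms of $\gamma^{-2}\VC(\cH)$ and with a necessary logarithmic factor. Rawal and Zhivotovskiy~\cite{RZ26}, building on~\cite{AHLZ24}, proved optimality of the majority of three consistent classifiers from a VC class, trained on disjoint samples. Montasser~\cite{Mon26} and Hanneke and Shaeiri~\cite{HS26} gave leave-one-out analyses of bagging. They obtain high-probability bounds by changing the algorithm to vote over prefixes of the sample. None of these results covers Theorem~\ref{thm:main} and we invoke none of them, but we borrow ideas from the first three, as described next.

\subsection{Overview of Techniques}

A majority can be wrong only where many pairs of voters are wrong together. As in~\cite{Sim15,AHLZ24,RZ26}, we therefore study the overlap of two error sets. We bound its $q$-th moment, for $q\approx\VC_{C\gamma}(\cH)+\ln(1/\delta)$, in three steps.

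The first step bounds the error of a large-margin classifier $f$ inside a fixed set. Like H{\o}gsgaard~\cite{Hog26}, we use a small ghost sample that consists entirely of errors. The obstacle is that an error may have margin $0$, while interpolation needs margins bounded away from $0$ on both sides. Our fix is to mix $f$ with a \emph{single} base hypothesis. Some $h\in\cH$ is wrong on at least half of the errors of $f$, and $(1-\theta)f+\theta h$ has margin at most $-\theta$ there, while its training margins stay large. This replaces the random sparsification. As in~\cite{CLZ26}, the Sauer--Shelah lemma then applies because shattering with a margin implies interpolation.

The second step bounds the overlap of two \emph{independent} error sets. We follow the plan of Rawal and Zhivotovskiy~\cite{RZ26}, which is to expand the $q$-th moment and remove one test point at a time. They control this process with a logarithmically weighted potential. We use H\"older's inequality instead, and each removal just lowers an exponent by $1/(2q)$.

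The third step handles the dependence between bags. We pool the $n$ training examples with $q$ test examples and draw two bags from the pool. Given the pool, these bags are independent. With probability at least $e^{-2q}$ they miss all test examples, and this factor costs only $e^2$ after taking $q$-th roots. Montasser~\cite{Mon26} uses such conditioning with one bag and one test example. Using two bags and $q$ test examples gives a high-probability bound for the unmodified algorithm.

Section~\ref{sec:proof} states the three steps as lemmas and deduces the theorem. Sections~\ref{sec:margin}--\ref{sec:bags} prove the lemmas.

\section{Weak-to-Strong Learning}\label{sec:proof}

In this section we prove Theorem~\ref{thm:main}. We write $[n]=\{1,\dots,n\}$, $\norm{R}_p=(\bbE|R|^p)^{1/p}$ and
\[
\Err(f)=\{(x,y): yf(x)\le0\},
\]
and we make the usual measurability assumptions. We use the Sauer--Shelah lemma~\cite{Sau72,She72} in the following form: a family of subsets of a finite set $J$ that shatters no set of size greater than $q$ has at most $\sum_{r=0}^q\binom{|J|}{r}$ members.

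The first lemma is the only one that involves $\cH$. Its examples are indexed by a probability space, so that the same example may occur more than once.

\begin{lemma}\label{lem:margin}
Let $\theta\in(0,1/3]$ and let $q\ge\VC_\theta(\cH)$ be a positive integer. Let $(\Omega,\cQ)$ be a probability space in which each $\omega$ carries an example $z_\omega=(x_\omega,y_\omega)$. Draw $\omega_1,\dots,\omega_n$ independently from $\cQ$, and let $\cF$ be the set of $f\in\conv(\cH)$ with margin at least $3\theta$ on all of $z_{\omega_1},\dots,z_{\omega_n}$. Then for every fixed $U\subseteq\Omega$, the random variable
\[
R=\sup_{f\in\cF}\cQ(\{\omega\in U: z_\omega\in\Err(f)\})\qquad(\text{with }\sup\emptyset=0)
\]
satisfies $\norm{R}_{4q}\le(25q/n)^{3/4}\,\cQ(U)^{1/4}$.
\end{lemma}

The second lemma says that a bound of this shape forces independent copies of a random set to have small overlap.

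\begin{lemma}\label{lem:overlap}
Let $(\Omega,\cQ)$ be a finite probability space, $q$ a positive integer and $\eta>0$. Let $E,E'$ be independent, identically distributed random subsets of $\Omega$. If $\norm{\cQ(E\cap U)}_{4q}\le\eta^{3/4}\cQ(U)^{1/4}$ for every fixed $U\subseteq\Omega$, then $\norm{\cQ(E\cap E')}_q\le9\eta$.
\end{lemma}

The third lemma reduces bagging to independent sampling from a finite pool.

\begin{lemma}\label{lem:bags}
Let $\cA$ be a possibly randomized algorithm that maps $n$ examples to a real function on $\cX$, and let $f_1,f_2$ be its outputs on two independent bags of $S\sim\cD^n$. Let $q$ be a positive integer, $N=n+q$ and $Z=(z_1,\dots,z_N)\sim\cD^N$. Draw $I,I'\in[N]^n$ uniformly and independently, write $Z_I=(z_{I_1},\dots,z_{I_n})$, and set
\[
E=\{i\in[N]:z_i\in\Err(\cA(Z_I))\},\qquad
E'=\{i\in[N]:z_i\in\Err(\cA(Z_{I'}))\}.
\]
Then $\norm{\cD(\Err(f_1)\cap\Err(f_2))}_q\le e^2\norm{\,|E\cap E'|/N\,}_q$.
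\end{lemma}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta=c\gamma/3$ and $d=\VC_\theta(\cH)$, which we may assume finite. If $d=0$, no two hypotheses disagree at any point. Then $\cH$ consists of one hypothesis, which has error $0$ by realizability and is the output. So assume $d\ge1$, and set
\[
q=\max\{d,\lceil\ln(1/\delta)\rceil\}\le d+\ln(1/\delta).
\]

Let $\cA$ be the AdaBoost step of Algorithm~\ref{alg:bagged}, and take $Z,I,E,E'$ as in Lemma~\ref{lem:bags}. Condition on $Z$, and let $\cQ$ be uniform on $\Omega=[N]$. The sets $E,E'$ are now independent and identically distributed. The entries of $I$ are $n$ independent draws from $\cQ$, and $\cA(Z_I)$ has margin at least $3\theta$ on $Z_I$. By Lemma~\ref{lem:margin}, the hypothesis of Lemma~\ref{lem:overlap} holds with $\eta=25q/n$, so
\[
\bbE\left[(|E\cap E'|/N)^q\mid Z\right]\le(225q/n)^q.
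\]
Averaging over $Z$ and applying Lemma~\ref{lem:bags} gives, for all distinct $s,t\in[m]$,
\begin{equation}\label{eq:pair}
\norm{\cD(\Err(f_s)\cap\Err(f_t))}_q\le225e^2q/n.
\end{equation}

If $\hat f(x)\ne y$, then $(x,y)$ lies in $j\ge m/2$ of the sets $\Err(f_t)$, and $j\ge2$ because $m\ge3$. The fraction of pairs of these $m$ sets that both contain $(x,y)$ is then $\frac jm\cdot\frac{j-1}{m-1}\ge\frac12\cdot\frac{j-1}{2j-1}\ge\frac16$. Hence
\[
\mathcal{L}_\cD(\hat f)\le6\binom m2^{-1}\sum_{s<t}\cD(\Err(f_s)\cap\Err(f_t)).
\]
By \eqref{eq:pair} and the triangle inequality, $\lVert\mathcal{L}_\cD(\hat f)\rVert_q\le1350e^2q/n$. Markov's inequality for the $q$-th moment shows that $\mathcal{L}_\cD(\hat f)\le1350e^3q/n<30000q/n$, except with probability $e^{-q}\le\delta$.
\end{proof}

\subsection{Errors of Large-Margin Classifiers}\label{sec:margin}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
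Put $k=4q$, $L=n+k$ and $u=L\cdot\cQ(U)$. If $u<q$, then $R\le\cQ(U)\le(q/L)^{3/4}\cQ(U)^{1/4}$ and we are done. So assume $u\ge q$.

Draw $k$ further independent ghost points $\omega_{n+1},\dots,\omega_L$ from $\cQ$. Write $(x_i,y_i)=z_{\omega_i}$, $G=\{n+1,\dots,L\}$ and $J=\{i\in[L]:\omega_i\in U\}$. Let $\cT$ be the family of all $T\subseteq J$ for which some $g\in\conv(\cH)$ satisfies
\[
y_ig(x_i)\le-\theta\ \text{ for } i\in T,
\qquad
y_ig(x_i)\ge\theta\ \text{ for } i\in[L]\setminus T.
\]
We bound $\bbP[G\in\cT]$ from both sides.

\medskip\noindent\textbf{Lower bound.}
Fix $\omega_1,\dots,\omega_n$ and $f\in\cF$, and let $W=\{\omega\in U:z_\omega\in\Err(f)\}$. We have $\int_Wy_\omega f(x_\omega)\,d\cQ\le0$. Since $f$ is a convex combination, the same inequality holds for some $h\in\cH$. As $h$ takes values $\pm1$, the set $W'=\{\omega\in W:y_\omega h(x_\omega)=-1\}$ has $\cQ(W')\ge\cQ(W)/2$. Let
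\[
g=(1-\theta)f+\theta h\in\conv(\cH).
\]
Its margin is at most $-\theta$ on $W'$, and at least $3\theta(1-\theta)-\theta\ge\theta$ on the first $n$ examples. Thus $G\in\cT$ whenever all ghost points fall in $W'$, which has probability at least $(\cQ(W)/2)^k$. Taking the supremum over $f\in\cF$ and then the expectation over $\omega_1,\dots,\omega_n$, we get
\begin{equation}\label{eq:lower}
\bbP[G\in\cT]\ge\bbE\big[(R/2)^k\big].
\end{equation}

\noindent\textbf{Upper bound.}
Suppose $\cT$ shatters $V\subseteq J$. Given $\sigma\in\{\pm1\}^V$, choose $T\in\cT$ with $T\cap V=\{i\in V:\sigma_i\ne y_i\}$. Its witness $g$ satisfies $\sigma_ig(x_i)\ge\theta$ for all $i\in V$. Under any distribution on $V$, the function $g$ therefore has correlation at least $\theta$ with $\sigma$, and so does one of the hypotheses that make up $g$. Since $\sigma$ is arbitrary, the points $x_i$ with $i\in V$ are distinct and form a $\theta$-interpolated set. Hence $|V|\le q$.

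Each index lies in $J$ independently with probability $\cQ(U)$. The Sauer--Shelah lemma and $u\ge q$ now give
\[
\bbE|\cT|\le\sum_{r=0}^q\bbE\binom{|J|}r=\sum_{r=0}^q\binom Lr\cQ(U)^r
\le\sum_{r=0}^q\frac{u^r}{r!}
\le\left(\frac uq\right)^q\sum_{r=0}^q\frac{q^r}{r!}
\le\left(\frac{eu}q\right)^q.
\]
By symmetry, each of the $\binom Lk\ge(L/k)^k$ subsets of $[L]$ of size $k$ belongs to $\cT$ with the same probability. Therefore
\begin{equation}\label{eq:upper}
\bbP[G\in\cT]\le(k/L)^k(eu/q)^q.
\end{equation}
Comparing \eqref{eq:lower} with \eqref{eq:upper} and taking $k$-th roots yields
\[
\norm{R}_{4q}\le\frac{8q}L\left(\frac{eu}q\right)^{1/4}=8e^{1/4}\left(\frac qL\right)^{3/4}\cQ(U)^{1/4}.
\]
The lemma follows because $8^4e<25^3$ and $L\ge n$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:margin} also contains the constant-error theorem that forms the first stage of~\cite{CLZ26}. Take $U=\Omega=\cX\times\{\pm1\}$, $\cQ=\cD$, $\theta=\gamma/3$ and $q=\max\{\VC_{\gamma/3}(\cH),\lceil\ln(1/\delta)\rceil\}$. By Markov's inequality, with probability at least $1-\delta$, every voting classifier with training margins at least $\gamma$ has error at most $e(25q/n)^{3/4}$. This is below $1/200$ once $n\ge2\cdot10^5q$.
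\end{remark}

\subsection{Overlap of Independent Sets}\label{sec:overlap}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
In this proof $\bbP$ refers only to the randomness of $E$. We claim that for every event $A$ and every $s\in[3/2,2]$,
\begin{equation}\label{eq:step}
\bbE_{\omega\sim\cQ}\big[\bbP[A\text{ and }\omega\in E]^s\big]\le9\eta\cdot\bbP[A]^{s-1/(2q)}.
\end{equation}
Assume $\bbP[A]>0$, and let $b(\omega)=\bbP[A\text{ and }\omega\in E]/\bbP[A]^{1-1/(4q)}\in[0,1]$. For $\lambda>0$ and $U=\{\omega:b(\omega)>\lambda\}$, H\"older's inequality gives
\[
\lambda\,\cQ(U)\le\sum_{\omega\in U}\cQ(\omega)b(\omega)
=\frac{\bbE[\mathbf 1_A\cdot\cQ(E\cap U)]}{\bbP[A]^{1-1/(4q)}}
\le\norm{\cQ(E\cap U)}_{4q}\le\eta^{3/4}\cQ(U)^{1/4}.
\]
So $\cQ(b>\lambda)\le\eta\lambda^{-4/3}$, and
\[
\bbE_\cQ[b^s]\le\bbE_\cQ[b^{3/2}]=\int_0^1\tfrac32\lambda^{1/2}\,\cQ(b>\lambda)\,d\lambda
\le\tfrac32\eta\int_0^1\lambda^{-5/6}\,d\lambda=9\eta.
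\]
Multiplying by $\bbP[A]^{s-s/(4q)}\le\bbP[A]^{s-1/(2q)}$ proves \eqref{eq:step}.

For $0\le r\le q$, define
\[
M_r=\bbE_{(\omega_1,\dots,\omega_r)\sim\cQ^r}\left[\bbP[\omega_1,\dots,\omega_r\in E]^{3/2+r/(2q)}\right].
\]
Then $M_0=1$. At $r=q$ the exponent is $2$, so $M_q=\bbE[\cQ(E\cap E')^q]$ by the independence of $E$ and $E'$. Apply \eqref{eq:step} with $A=\{\omega_1,\dots,\omega_{r-1}\in E\}$ and $s=3/2+r/(2q)$, and average over $\omega_1,\dots,\omega_{r-1}$. This gives $M_r\le9\eta M_{r-1}$, and hence $M_q\le(9\eta)^q$.
\end{proof}

\subsection{From Independent Samples to Bags}\label{sec:bags}

\begin{proof}[Proof of Lemma~\ref{lem:bags}]
Let $F=E\cap E'$ and $G=\{n+1,\dots,N\}$. Let $B$ be the event that neither $I$ nor $I'$ has an entry in $G$. It is independent of $Z$, and $\bbP[B]=(1+q/n)^{-2n}\ge e^{-2q}$. Given $B$, the sequences $Z_I$ and $Z_{I'}$ are two independent bags of $(z_1,\dots,z_n)\sim\cD^n$, and $z_{n+1},\dots,z_N$ are $q$ fresh examples from $\cD$. Therefore
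\[
\bbE\left[\cD(\Err(f_1)\cap\Err(f_2))^q\right]=\bbP[G\subseteq F\mid B]\le e^{2q}\,\bbP[G\subseteq F].
\]
Relabeling the indices by a permutation $\pi$ of $[N]$ preserves the joint law of $(Z,I,I')$. It leaves the inputs $Z_I$ and $Z_{I'}$ of $\cA$ unchanged, and turns $F$ into $\pi(F)$. So all $q$-subsets of $[N]$ are equally likely to be contained in $F$, and
\[
\bbP[G\subseteq F]=\bbE\left[\binom{|F|}q\Big/\binom Nq\right]\le\bbE\left[(|F|/N)^q\right].
\]
Combining the two displays and taking $q$-th roots proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHLZ24}
I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy.
Majority-of-three: The simplest optimal learner?
In \emph{COLT}, 2024.

\bibitem{AGHM21}
N.~Alon, A.~Gonen, E.~Hazan, and S.~Moran.
Boosting simple learners.
In \emph{STOC}, 2021.

\bibitem{CLZ26}
A.~da Cunha, K.~G. Larsen, and L.-Y. Zou.
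Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension.
arXiv:2610.10383, 2026.

\bibitem{FS97}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem{Han16}
S.~Hanneke.
The optimal sample complexity of PAC learning.
\emph{Journal of Machine Learning Research}, 17(38):1--15, 2016.

\bibitem{HS26}
S.~Hanneke and A.~Shaeiri.
Adversarially robust PAC learning with optimal VC rates.
arXiv:2609.24260, 2026.

\bibitem{Hog26}
M.~M. H{\o}gsgaard.
Tight generalization bound for AdaBoost.
arXiv:2607.26838, 2026.

\bibitem{Lar23}
K.~G. Larsen.
Bagging is an optimal PAC learner.
In \emph{COLT}, 2023.

\bibitem{LR22}
K.~G. Larsen and M.~Ritzert.
Optimal weak to strong learning.
In \emph{NeurIPS}, 2022.

\bibitem{Mon26}
O.~Montasser.
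Bagging robustly learns VC classes with linear sample complexity.
arXiv:2608.13514, 2026.

\bibitem{RZ26}
D.~Rawal and N.~Zhivotovskiy.
Majority-of-three is optimal.
arXiv:2606.13614, 2026.

\bibitem{Sau72}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem{Sch90}
R.~E. Schapire.
The strength of weak learnability.
\emph{Machine Learning}, 5(2):197--227, 1990.

\bibitem{SFBL98}
R.~E. Schapire, Y.~Freund, P.~Bartlett, and W.~S. Lee.
Boosting the margin: A new explanation for the effectiveness of voting methods.
\emph{Annals of Statistics}, 26(5):1651--1686, 1998.

\bibitem{She72}
S.~Shelah.
A combinatorial problem; stability and order for models and theories in infinitary languages.
\emph{Pacific Journal of Mathematics}, 41(1):247--261, 1972.

\bibitem{Sim15}
H.~U. Simon.
An almost optimal PAC algorithm.
In \emph{COLT}, 2015.

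\end{thebibliography}

\end{document}
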